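\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\R{\mathbb R}\def\E{\mathbb E}\def\e{\varepsilon}\def\wh{\widehat}
\def\cC{\mathcal C}\def\cV{\mathcal V}\def\cW{\mathcal W}\def\cX{\mathcal X}
\def\cH{\mathcal H}\def\cY{\mathcal Y}\def\cD{\mathcal D}\def\cE{\mathcal E}
\def\bu{\mathbf u}\def\res{\mathfrak r}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}
\allowdisplaybreaks

\title{\bf Time-inconsistent Forward-Backward Linear Quadratic Problems with Cost-free Controls: A Reflected Equilibrium Riccati Equation}
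\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the time-inconsistent linear quadratic problem for forward-backward stochastic differential equations when $k$ of the controls act only on the drifts and cost nothing. The dimensions are arbitrary, the data are deterministic and $C^2$, and the weights may be indefinite. The cost is assumed to be uniformly convex in the remaining controls and the primitive of the free ones. The generalized equilibrium Riccati equation of L\"u and Ma then need not be solvable. We show that, in a class of limits of linear feedbacks, equilibria correspond exactly to the solutions of a Riccati system reflected in the cone of positive semidefinite matrices. They exist if and only if the terminal data satisfy one algebraic identity. Under this identity, the equilibria obtained by charging $\e|u|^2$ for the free controls converge to such solutions along subsequences as $\e\to0$. If the identity fails and the terminal data are nondegenerate, a boundary layer replaces them by data that satisfy it. For $k=1$ the solution is unique, so the whole family converges. For $k=2$ we construct a smooth problem whose equilibrium values have a continuum of limit points.
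\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification.} 93E20, 49N10, 93C70.

\medskip
\noindent{\bf Key Words.} time-inconsistency, forward-backward stochastic differential equation, singular linear quadratic problem, reflected Riccati equation, cheap control.

\section{Introduction}

Fix $T>0$ and a one-dimensional Brownian motion $W$ with augmented filtration $\mathbb F=\{\mathcal F_s\}$. We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $G[x]$ for $\ip{Gx}{x}$, and $L^2_{\mathbb F}$ for square integrable progressive processes. A dot denotes the derivative in the running time $s$, which is usually omitted. The positive constants $\cC$ and $c$ may change at each occurrence.

For $(t,x)\in[0,T)\times\R^n$, consider the forward-backward system
\begin{equation}\label{state}
\begin{cases}
dX=(AX+Bu+B_1a)\,ds+(CX+Da)\,dW,\\
dY=-(\wh AX+\wh Bu+\wh B_1a+\wh CY+\wh DZ)\,ds+Z\,dW,\\
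X(t)=x,\qquad Y(T)=HX(T).
\end{cases}
\end{equation}
Here $Y,Z$ take values in $\R^m$, and the controls are $u\in L^2_{\mathbb F}(t,T;\R^k)$ and $a\in L^2_{\mathbb F}(t,T;\R^l)$; the control $a$ may be absent. For $\e\in[0,1]$ the cost is
\begin{equation}\label{cost}
\begin{aligned}
J_\e(t,x;u,a)=\E\Big\{&\int_t^T\big(Q(s,t)[X]+R(s,t)[a]+M(s,t)[Y]+N(s,t)[Z]+\e|u|^2\big)ds\\
&+G_1(t)[X(T)]+G_2(t)[Y(t)]\Big\}.
\end{aligned}
\end{equation}
Up to a factor $1/2$, this is Problem (TI-FBSLQ) of L\"u and Ma \cite{LM} with control $(u,a)$. Our subject is the \emph{singular problem} $\e=0$, and we write $J=J_0$.

\begin{assumption}\label{A1}
The coefficients and weights are deterministic and of class $C^2$ on $[0,T]$ or $[0,T]^2$. The weights are symmetric.
\end{assumption}

We use deterministic initial states. For linear feedbacks, $\mathcal F_t$-measurable initial states are recovered by linearity and independence.

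The natural variable for a free control is its primitive \cite{Goh}. Put $\xi(s)=\int_t^su\,dr$, $\eta=X-B\xi$, $\zeta=Y+\wh B\xi$ and $\Lambda_T=HB(T)+\wh B(T)$. Then $Y(t)=\zeta(t)$ and
\begin{equation}\label{goh}
\begin{cases}
d\eta=(AX+B_1a-\dot B\xi)\,ds+(CX+Da)\,dW,\\
d\zeta=-(\wh AX+\wh B_1a+\wh CY+\wh DZ-\dot{\wh B}\xi)\,ds+Z\,dW,\\
\eta(t)=x,\qquad \zeta(T)=H\eta(T)+\Lambda_T\xi(T).
\end{cases}
\end{equation}
Let $\pi$ be the orthogonal projection of $\R^k$ with kernel $\{e:\Lambda_Te=0,\ G_1(\cdot)B(T)e\equiv0\}$. The terminal data are called \emph{nondegenerate} if $\pi=I$. By \eqref{goh}, $J$ depends on the control only through
\[
\bu=(\xi,\pi\xi(T),a)\in\cH_t:=L^2_{\mathbb F}(t,T;\R^k)\times L^2_{\mathcal F_T}(\Omega;\pi\R^k)\times L^2_{\mathbb F}(t,T;\R^l).
\]
These triples are dense in $\cH_t$. Equation \eqref{goh} extends the state and the cost continuously to all $\bu=(\xi,\xi_T,a)\in\cH_t$, with $\zeta(t)$ in place of $Y(t)$. A jump of $\xi$ is an impulse of $u$.

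\begin{assumption}\label{A2}
There is $\delta>0$ such that $J(t,0;\bu)\ge\delta\|\bu\|^2_{\cH_t}$ for all $t\in[0,T)$ and $\bu\in\cH_t$.
\end{assumption}

No sign is imposed on any individual weight. The assumption holds, with $\pi=I$, if $Q,R,G_1>0$, $M,N,G_2\ge0$ and $B$ has full column rank. To see this, substitute $\xi=B^\dagger(X-\eta)$ in \eqref{goh} and use Gronwall's inequality; $\dagger$ denotes the Moore--Penrose inverse.

A \emph{closed-loop strategy} is a pair $(\Theta,\Psi)\in L^2(0,T;\R^{k\times n}\times\R^{l\times n})$. Its \emph{outcome} $\bu_{t,x}\in\cH_t$ is the control generated from $(t,x)$ by $u=\Theta X$, $a=\Psi X$. Set $A_\Psi=A+B_1\Psi$ and $C_\Psi=C+D\Psi$. The \emph{cost matrices} $P(s;t)$, $K(s)$ of the strategy, $s,t\in[0,T]$, are defined by
\begin{equation}\label{lyap}
\begin{cases}
-\dot P=PB\Theta+\Theta^\top B^\top P+\e\Theta^\top\Theta+f,& P(T;t)=G_1(t),\\
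-\dot K=\Lambda\Theta+g,&K(T)=H,
\end{cases}
\end{equation}
where $\Lambda=KB+\wh B$ and
\begin{align*}
f(s;t)&=PA_\Psi+A_\Psi^\top P+C_\Psi^\top(P+K^\top NK)C_\Psi+Q+K^\top MK+\Psi^\top R\Psi,\\
g(s)&=KA_\Psi+\wh A+\wh B_1\Psi+\wh CK+\wh DKC_\Psi .
\end{align*}
By It\^o's formula, $Y=KX$ and $Z=KC_\Psi X$ along outcomes. Moreover, $P(s;t)[x]$ is the cost, without the $G_2$-term, that the weights indexed by $t$ assign to the outcome from $(s,x)$. In the notation of \cite{LM}, $P=P_1+P_3$ and $K=P_2$.

We regard $\cY(s)=(P(s;\cdot),K(s))$ as a path in $\cX=C^1([0,T];\mathbb S^n)\times\R^{m\times n}$. Given any path in $\cX$ and any $\Psi$, put $p(s)=P(s;s)$ and $\Gamma(s)=\partial_tP(s;t)|_{t=s}$. Evaluating the weights at $t=s$, put
\begin{align*}
\wh R&=R+D^\top(p+K^\top NK)D,\qquad \Lambda_1=KB_1+\wh B_1+\wh DKD,\\
L_1&=B_1^\top p+D^\top(p+K^\top NK)C+\Lambda_1^\top G_2K .
\end{align*}
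For $(z,e)\in\R^n\times\R^k$ let $x=z+Be$ and $y=Kz+\Lambda e$. We define $V,L,S$ and $U,F,\Sigma$ as the blocks of the quadratic forms
\begin{align}
\cV[z,e]&=V[z]+2\ip{Lz}{e}+S[e]:=p[x]+G_2[y],\label{formV}\\
\cW[z,e]&=U[z]+2\ip{Fz}{e}+\Sigma[e]\notag\\
&:=(f(s;s)-\Gamma)[x]-2\ip{px}{\dot Be}-\dot G_2[y]+2\ip{G_2y}{gx-(K\dot B+\dot{\wh B})e}.\label{formW}
\end{align}
These formulas do not contain $\Theta$ or $\e$. For a strategy, $\cV[z,e]$ is the cost at $(s,z)$ of an impulse $e$ followed by the strategy. In particular $V$ is its value. Expanding \eqref{formV} gives
\begin{equation}\label{alg}
L=B^\top V+\wh B^\top G_2K,\qquad S=\wh B^\top G_2\wh B-B^\top VB+LB+B^\top L^\top .
\end{equation}
The terminal value of $L$ is determined by the data:
\[
L_T=B(T)^\top G_1(T)+\Lambda_T^\top G_2(T)H .
\]

By \cite[Theorems 1.1 and 2.1]{LM}, $(\Theta,\Psi)$ is a \emph{closed-loop equilibrium} for $J_\e$ if and only if its cost matrices satisfy
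\begin{equation}\label{LMcond}
\e\Theta+L=0,\qquad \wh R\Psi+L_1=0,\qquad \wh R\ge0\qquad\text{a.e.}
\end{equation}
For $\e=0$ the first equation no longer contains $\Theta$. It becomes the range constraint in the generalized equilibrium Riccati equation of \cite{LM}, and $\Theta$ becomes the first $k$ rows of the parameter $\theta_0$ there. L\"u and Ma showed that solvability can depend on this parameter, and asked when their equation is solvable. Example \ref{ex1} below shows that no parameter may work even if $L_T=0$. We therefore enlarge the class of strategies.

\begin{definition}\label{def1}
Let $\e=0$. A \emph{limit strategy} is a sequence of closed-loop strategies $(\Theta^j,\Psi)$, with a common continuous $\Psi$, that has two properties.
\begin{itemize}
\item[(a)] For all $(t,x)$ the outcomes satisfy $\|\bu^j_{t,x}\|\le\cC|x|$ and converge in $\cH_t$ to some $\bu_{t,x}$.
\item[(b)] The pointwise limit $\cY:[0,T]\to\cX$ of the cost matrices, which exists by (a), is continuous.
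\end{itemize}
We call $\bu_{t,x}$ its outcome and $\cY$ its cost matrices. It is an \emph{equilibrium} if
\[
\liminf_{h\downarrow0}\frac{J(t,x;\bu^h)-J(t,x;\bu_{t,x})}{h}\ge0
\]
for all $(t,x)$ and all $(v,\alpha)\in\R^k\times\R^l$. Here $\bu^h$ uses $(u,a)=(v,\alpha)$ on $[t,t+h)$ and continues with the outcome from $(t+h,X(t+h))$.
\end{definition}

\begin{definition}\label{def2}
A continuous path $\cY:[0,T]\to\cX$ with $\wh R>0$ solves the \emph{reflected equilibrium Riccati equation} if the following hold for $\Psi=-\wh R^{-1}L_1$.
\begin{itemize}
\item[(a)] $V$ is Lipschitz and, for some measurable $\nu:[0,T]\to\mathbb S^k$,
\begin{equation}\label{RERE}
L=0,\qquad \dot V+U=F^\top\nu F,\qquad S\ge0,\quad\nu\ge0,\quad S\nu=0\qquad\text{a.e.}
\end{equation}
\item[(b)] $\cY$ is the pointwise limit, as $\kappa\downarrow0$, of the solutions of \eqref{lyap} with $\e=0$ and
\[
\Theta=\Theta^\kappa:=-(S+\kappa I)^{-1}F .
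\]
\end{itemize}
\end{definition}

By \eqref{alg}, the multiplier $\nu$ keeps $B^\top VB$ below the obstacle $\wh B^\top G_2\wh B$. Condition (b) expresses the implicit feedback $Su+FX=0$. Where $S>0$ this is an ordinary feedback, and where $S=0$ it confines the state to $\ker F$. If $G_2\wh B=0$, then $L=0$ forces $S=0$. The coexistence of the two regimes is thus due to the backward equation.

The first theorem identifies the equilibria.

\begin{theorem}\label{th1}
Let Assumptions \ref{A1}--\ref{A2} hold.
\begin{itemize}
\item[\rm(i)] If $\cY$ solves the reflected equation, then $(\Theta^\kappa,\Psi)$, $\kappa\downarrow0$, is an equilibrium limit strategy with cost matrices $\cY$.
\item[\rm(ii)] The cost matrices of every equilibrium limit strategy solve the reflected equation, and its outcomes are those of the corresponding strategy in {\rm(i)}.
\end{itemize}
\end{theorem}

The second theorem settles existence in all dimensions. It also shows that the reflected equation describes ordinary equilibria when the control $u$ is cheap.

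\begin{theorem}\label{th2}
Let Assumptions \ref{A1}--\ref{A2} hold. An equilibrium limit strategy exists if and only if $L_T=0$. Moreover, for each $\e\in(0,1]$ there is a unique closed-loop equilibrium for $J_\e$. Let $\cY^\e$ be its cost matrices, and $(X^\e,u^\e)$ its state and free control from $(t,x)$.
\begin{itemize}
\item[\rm(i)] Suppose $L_T=0$. Every sequence $\e\downarrow0$ has a subsequence along which $\cY^\e$ converges uniformly to a solution of the reflected equation. For every $(t,x)$, with $X$ the corresponding equilibrium state,
\[
\E\int_t^T\big(|X^\e-X|^2+\e|u^\e|^2\big)ds\to0 .
\]
\item[\rm(ii)] Suppose $L_T\ne0$ and $\pi=I$. There are $\Xi\in\R^{k\times n}$ and $\cD\ge0$, depending only on the data, with the following property. The problem with terminal data
\begin{equation}\label{eff}
\bar H=H+\Lambda_T\Xi,\qquad \bar G_1=(I+B(T)\Xi)^\top G_1(I+B(T)\Xi)+\cD
\end{equation}
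satisfies both assumptions and $\bar L_T=0$, and the convergences in {\rm(i)} hold up to any time $r<T$, with limits solving the reflected equation of that problem.
\end{itemize}
\end{theorem}

The third theorem shows that uniqueness depends on the number of free controls.

\begin{theorem}\label{th3}
Let Assumptions \ref{A1}--\ref{A2} hold.
\begin{itemize}
\item[\rm(i)] If $k=1$, with $n,m,l$ arbitrary, the reflected equation has at most one solution. Hence no subsequence is needed in Theorem \ref{th2}.
\item[\rm(ii)] For any $k$, a solution with $S>0$ on $[0,T]$ is the only solution. If $\pi=I$, the singular problem has a closed-loop equilibrium exactly when such a solution exists. That equilibrium is unique, and $\Theta=-S^{-1}F$.
\item[\rm(iii)] There are smooth data with $n=k=2$, satisfying both assumptions and $L_T=0$, for which $V^\e(0)$ has a continuum of limit points as $\e\downarrow0$. Each of them is the value of an equilibrium limit strategy.
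\end{itemize}
\end{theorem}

\begin{remark}
For nondegenerate terminal data, part (ii) removes the parameter from the equation of \cite{LM}. One substitutes $\Theta=-S^{-1}F$ and $\Psi=-\wh R^{-1}L_1$ in \eqref{lyap}. The generalized equation is solvable exactly when $L_T=0$ and the resulting differential equation reaches time $0$ with $S>0$; the identity $L=0$ then propagates by \eqref{key} below. Our results do not cover weights such as $R(s,t)=s-t$ in \cite[Example 1.1]{LM}, which degenerate only on the diagonal.
\end{remark}

\begin{example}\label{ex1}
Take $n=m=k=1$, $B=\wh B=Q=G_2=1$, $H=-\frac12$, $G_1=\frac14$, no control $a$, and all other data zero. Then $\dot X=u$, and for deterministic controls
\[
J=\int_t^TX^2ds+\tfrac14X(T)^2+\big(\tfrac12X(T)-x\big)^2 .
\]
Here $\pi=1$, $L_T=0$, $U=F=1$ and $S=1-V$. By \eqref{RERE}, $V(s)=\min\{\frac12+T-s,1\}$. A closed-loop equilibrium therefore exists if and only if $T<\frac12$, and the only admissible parameter is $\theta_0(s)=-(s-T+\frac12)^{-1}$. For larger $T$ the equilibrium limit strategy still exists. Started before $T-\frac12$, it sends the state to zero at once.
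\end{example}

\begin{example}\label{ex2}
Let $n=k$, $\dot X=u$, $y(s)=\E\big(\int_s^T\mathsf AX\,dr\,|\,\mathcal F_s\big)$, and
\[
J_\e=\E\int_t^T\big(\mathsf Q[X]+2\ip yu+\e|u|^2\big)ds
=\E\Big\{\int_t^T\big(Q[X]+\e|u|^2\big)ds-2\ip{y(t)}{x}\Big\},
\]
where $Q=\mathsf Q+\mathsf A+\mathsf A^\top$. This has the form \eqref{state}--\eqref{cost} with $Y=(y,X)$, $B=I$, $G_1=0$ and
\[
\wh A=\binom{\mathsf A}{0},\qquad H=-\wh B=\binom0I,\qquad G_2=-\begin{pmatrix}0&I\\I&0\end{pmatrix}.
\]
We have $\pi=0$ and $L_T=0$, and Assumption \ref{A2} holds when $Q>0$. The lower block of $K$ is $I$, so $\cW[z,e]=Q[z+e]-2\ip z{\mathsf A(z+e)}$. Hence
\[
U=\mathsf Q,\qquad F=\mathsf Q+\mathsf A,\qquad S=-V+L+L^\top .
\]

For $\mathsf Q=0$ and $\mathsf A+\mathsf A^\top>0$ this describes a monopolist who sells $k$ durable goods. The state $X$ is the stock in excess of the competitive level, $-y$ is the markup, and $-J_\e/2$ is the profit. Any solution of \eqref{RERE} has $\dot S=-\mathsf A^\top\nu\mathsf A$. For a.e. $s$ and every $e\in\ker S(s)$ we have $\dot S(s)[e]=0$, because $S\ge0$; hence $\nu\mathsf Ae=0$. Taking $e=\nu w$ gives $\ip{\mathsf Ae}{e}=0$, so $\nu=0$ and $V=S=0$. By Theorem \ref{th2} and Lemma \ref{lem3} below, $V^\e\to0$ and $X^\e\to0$. Thus profit vanishes and the market is saturated immediately, as Coase \cite{Coase} predicted for one good.
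\end{example}

The equilibrium approach to time-inconsistency originates with Strotz \cite{Strotz}. See \cite{BKM} for its continuous-time formulation and \cite{HJZ,Yong} for linear quadratic problems. Wang, Yong and Zhou \cite{WYZ} showed that a controlled backward equation is itself a source of inconsistency. L\"u and Ma \cite{LM} obtained \eqref{LMcond} and solved the resulting system in dimension one. L\"u, Ma and Wang \cite{LMW} solved it in all dimensions for nonnegative weights that are monotone in $t$, with $G_2$ and the full control weight uniformly positive. In both existence results the effective control weight is invertible, so the parameter and the range constraint disappear. For forward equations, \cite{LM0} gives sufficient conditions for closed-loop equilibria that allow some singular weights. Equilibria for monotone singular controls, whose strategies are described by action regions, are studied in \cite{LLY,BLR,JLL}.

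For time-consistent problems the limit $\e\downarrow0$ is classical \cite{JO,SLY}, and the values converge by monotonicity. Our limit strategies are related to the weak closed-loop strategies of \cite{WSY}. The term $F^\top\nu F$ is related to the compensating measure of Zhang, Yang and Meng \cite{ZYM}. In economics, scalar models of trading without commitment have been solved in \cite{Kahn,DU,DH}, among others. The alternative between gradual and immediate trading appears in \cite{DU}. The idea of recovering the trading rate by differentiating an indifference condition appears in \cite{DU,DH}.

Three tools are borrowed. The convexity condition in Goh's variables comes from the theory of singular extremals \cite{Goh,ABDL}. The a priori bound obtained by differentiating $V$ is the idea of \cite{LMW}. The equation $Su+FX=0$ is treated as a symmetric positive system in the sense of Friedrichs \cite{Fr}. To our knowledge, the following contributions are new.
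\begin{enumerate}
\item The reflected equation, and its equivalence with equilibrium. The link is the identity \eqref{fried}, which turns convexity of the cost into Friedrichs' positivity condition.
\item Existence and subsequential convergence in all dimensions. Equilibrium values have no evident monotonicity in $\e$, and the gains $\Theta^\e$ can be unbounded. We use instead that $L$ relaxes at the rate $S/\e$, where $S$ is symmetric and, away from $T$, at least of order $\sqrt\e$. Compactness then comes from the energy identity \eqref{rel}.
\item Uniqueness for one free control, and failure of convergence for two. In the counterexample the eigendirections of $V^\e(0)$ turn infinitely many times as $\e\downarrow0$.
\end{enumerate}
Theorems \ref{th1}, \ref{th2} and \ref{th3} are proved in Sections \ref{s2}, \ref{s3} and \ref{s4}, respectively.

\section{Proof of Theorem \ref{th1}}\label{s2}

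We begin with three identities. Since $B^\top px+\Lambda^\top G_2y=Lz+Se$, differentiating \eqref{formV} along \eqref{lyap} gives
\begin{equation}\label{key}
-\dot\cV[z,e]=2\ip{Lz+Se}{\Theta x}+\e|\Theta x|^2+\cW[z,e],\qquad x=z+Be .
\end{equation}

Next suppose $\wh R>0$. Let $\Psi^*=-\wh R^{-1}L_1$, and mark with a star the quantities computed with $\Psi^*$. With $\Delta=\Psi-\Psi^*$, completing the square gives $\cW-\cW^*=\wh R[\Delta x]+2\ip{\Lambda_1\Delta x}{G_2\wh Be}$. Hence
\begin{equation}\label{star}
U=U^*+\Delta^\top\wh R\Delta,\qquad Fz=F^*z\ \text{ whenever }\Delta z=0 .
\end{equation}

Finally suppose that $L=0$ and $V$ is Lipschitz. By \eqref{alg}, $\wh B^\top G_2K=-B^\top V$, so \eqref{formW} gives $\cW[-Be,e]=-\frac d{ds}G_2[\wh Be]+2\ip{VBe}{\dot Be}$. Differentiating the formula for $S$ in \eqref{alg}, we get $\dot S[e]=-\cW[-Be,e]-\dot V[Be]$. That is,
\begin{equation}\label{fried}
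FB+B^\top F^\top-\dot S=\Sigma+B^\top\mu B,\qquad \mu:=\dot V+U .
\end{equation}

\begin{lemma}\label{lem1}
Let $\e\ge0$. At each time $t$, the cost matrices of any closed-loop strategy satisfy $V\ge-\cC I$, $S\ge0$, and
\begin{gather}
\|P(t;\cdot)[z+Be]\|_{C^2}+|Kz+\Lambda e|^2\le\cC\big((1+|V|)|z|^2+S[e]\big),\label{dom}\\
Q[Be]+M[\wh Be]+R[\alpha]+(p+K^\top NK)[CBe+D\alpha]\ge\delta(|e|^2+|\alpha|^2)\label{leg}
\end{gather}
for all $z,e,\alpha$, where $\cC$ depends only on the data. Moreover $S(T)=S(T)\pi\ge\delta\pi$.
\end{lemma}

\begin{proof}
By continuity it suffices to prove the inequalities for $t<T$. Let $(\xi,\xi_T,a)$ be the outcome from $(t,Be)$, and put $\bu^e=(e+\xi,\pi e+\xi_T,a)$. Started at $z$, the control $\bu_{t,z}+\bu^e$ produces the closed-loop trajectory from $z+Be$, and $\zeta(t)=Kz+\Lambda e$. Assumption \ref{A2} gives
\begin{equation}\label{low}
\begin{aligned}
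S[e]&\ge\delta\|\bu^e\|^2+\e\,\E\int_t^T|\dot\xi|^2ds,\\
V[z]&\ge\frac\delta2\|\bu_{t,z}\|^2+\e\,\E\int_t^T|u|^2ds-\cC|z|^2,
\end{aligned}
\end{equation}
where $u$ is the free control from $(t,z)$. Apart from the $\e$-term, the cost and its first two derivatives in the index of the weights are bounded quadratic forms on $\R^n\times\cH_t$. This proves \eqref{dom}. Letting $t\uparrow T$ in \eqref{low} gives $S(T)\ge\delta\pi$, and $S(T)$ vanishes on $\ker\pi$ by definition.

For \eqref{leg}, start at $0$ and take $\xi=e$, $a=\alpha$ on $[t,t+h)$. On $[t+h,T]$ let $\bu$ be the outcome from $(t+h,\eta(t+h))$. With $\sigma=(CBe+D\alpha)(t)$, we have $\eta(t+h)=\sigma(W(t+h)-W(t))+O(h)$ in $L^2(\Omega)$. On $[t,t+h]$ the pair
\begin{equation}\label{pair}
\big(\zeta-K(t+h)\eta,\ Z-K(t+h)(CX+Da)\big)
\end{equation}
solves a linear backward equation with zero terminal value and a source bounded in $L^2(\Omega)$. It is therefore $O(h)$ in $L^2(\Omega;C([t,t+h]))\times L^2_{\mathbb F}(t,t+h)$.

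Thus $\zeta(t)=O(h)$, and to leading order $X=Be$, $Y=-\wh Be$, $Z=K\sigma$ on this interval. The cost after $t+h$, including the nonnegative $\e$-term, is $\E P(t+h;t)[\eta(t+h)]=hp[\sigma]+o(h)$. Now divide the inequality of Assumption \ref{A2} by $h$ and let $h\downarrow0$.
\end{proof}

These inequalities pass to limits in $\cX$, with $C^1$ in place of $C^2$. Whenever they hold and $V,\Psi$ are bounded, we also have
\begin{equation}\label{cons}
\|P(t;\cdot)Be\|_{C^1}+|\Lambda e|+|L^\top e|\le\cC S[e]^{1/2},\qquad \wh R\ge\delta I,\qquad \Sigma\ge\tfrac\delta2I-\cC S .
\end{equation}
The first follows by polarizing \eqref{dom}, and the second is \eqref{leg} with $e=0$. For the third, take $\alpha=\Psi Be$ in \eqref{leg}. The left side then differs from $\Sigma[e]$ by at most $\cC|e|(|pBe|+|\Gamma Be|+|\Lambda e|)$.

\begin{lemma}\label{lem2}
For a limit strategy and the control $\bu^h$ of Definition \ref{def1},
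\[
J(t,x;\bu^h)=V(t+h)[x]+h\big(U^*[x]+2\ip{Lx}{v}+\wh R[\alpha-\Psi^*x]\big)(t)+o(h).
\]
\end{lemma}

\begin{proof}
The cost is the running cost on $[t,t+h]$ plus $\E P(t+h;t)[X(t+h)]+G_2(t)[Y(t)]$. The pair \eqref{pair} is again $O(h)$. Put $\beta=Ax+Bv+B_1\alpha$ and $\sigma=Cx+D\alpha$. Up to $o(h)$, the running cost is $h(Q[x]+R[\alpha]+M[Kx]+N[K\sigma])$. By continuity of $\cY$,
\begin{align*}
\E P(t+h;t)[X(t+h)]&=p(t+h)[x]+h\big(2\ip{px}\beta+p[\sigma]-\Gamma[x]\big)+o(h),\\
Y(t)&=K(t+h)x+h\big(K\beta+\wh Ax+\wh Bv+\wh B_1\alpha+\wh CKx+\wh DK\sigma\big)+o(h).
\end{align*}
Use $G_2(t)=G_2(t+h)-h\dot G_2+o(h)$, add the three terms, and complete the square in $\alpha$.
\end{proof}

We now turn to the implicit feedback. Let $S$ be Lipschitz. Suppose that $\xi\in L^2_{\mathbb F}$ satisfies $S\xi=y$ a.e., where $y(t)=0$ and $\dot y\in L^2_{\mathbb F}$. Extend $\xi,y$ by zero and $S$ by a constant before $t$, and put $\xi_\rho(s)=\rho^{-1}\int_{s-\rho}^s\xi\,dr$. Then $\xi_\rho$ is adapted, $\xi_\rho(t)=0$, and in $L^2_{\mathbb F}$, as $\rho\downarrow0$,
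\begin{equation}\label{moll}
\xi_\rho\to\xi,\qquad
S\dot\xi_\rho=\frac{y(s)-y(s-\rho)}\rho-\frac{S(s)-S(s-\rho)}\rho\,\xi(s-\rho)\to\dot y-\dot S\xi .
\end{equation}
We call $(\xi,\xi_T,a)\in\cH_t$ a \emph{weak solution} for $(S,F,\Psi)$ if
\[
a=\Psi X,\quad S\xi=y\ \text{ a.e.},\quad S(T)\xi_T=y(T),\qquad\text{where } y(s)=\int_t^s(\dot S\xi-FX)\,dr .
\]

\begin{lemma}\label{lem3}
Let $F,\Psi$ be continuous, and let $S\ge0$ be Lipschitz with $S(T)=S(T)\pi\ge c\pi$ and
\[
FB+B^\top F^\top-\dot S\ge cI-\cC S\quad\text{a.e.}
\]
For each $x\in L^2_{\mathcal F_t}(\Omega;\R^n)$ there is a unique weak solution. The outcomes of $(\Theta^\kappa,\Psi)$ are bounded by $\cC\|x\|_{L^2}$ and converge to it in $\cH_t$. The controls $(\dot\xi_\rho,\Psi X_\rho)$, with state $X_\rho$, also converge to it, and $S\dot\xi_\rho+FX_\rho\to0$ in $L^2_{\mathbb F}$.
\end{lemma}

\begin{proof}
Take $\kappa\ge0$, any $u\in L^2_{\mathbb F}$ and $a=\Psi X$. Put $\res=(S+\kappa I)u+FX$. Then
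\[
\frac d{ds}(S+\kappa I)[\xi]=\dot S[\xi]+2\ip\xi{\res-F\eta-FB\xi}\le-\frac c2|\xi|^2+\cC\big(S[\xi]+|\eta|^2+|\res|^2\big).
\]
Also $\frac d{ds}\E|\eta|^2\le\cC\,\E(|\eta|^2+|\xi|^2)$. Add a small multiple of this inequality and apply Gronwall's lemma. For $r\in[t,T]$,
\begin{equation}\label{energy}
\E\big((S+\kappa I)[\xi]+|\eta|^2\big)(r)+\E\int_t^r|\xi|^2ds\le\cC\,\E\Big(|x|^2+\int_t^r|\res|^2ds\Big).
\end{equation}
The outcomes $\bu^\kappa$ have $\res=0$, so they are bounded and $\kappa\xi^\kappa(T)\to0$ in $L^2$. Since $(S+\kappa I)\xi^\kappa=\int_t^\cdot(\dot S\xi^\kappa-FX^\kappa)\,dr$, each weak limit point is a weak solution.

Now take any weak solution, and let $\bu_\rho$ be its mollified controls. By \eqref{moll}, $\res_\rho:=S\dot\xi_\rho+FX_\rho\to0$. Applying \eqref{energy} to the difference of two controls gives
\[
\limsup_{\kappa\downarrow0}\|\bu^\kappa-\bu_\rho\|\le\cC\|\res_\rho\|.
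\]
Hence $\bu^\kappa$ and $\bu_\rho$ converge to a common limit, whose first component is $\xi$. For a weak solution, $\xi$ determines $a$ and $\xi_T$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
(i) By Definition \ref{def2}(b), the inequalities \eqref{cons} hold for $\cY$. Since $\mu\ge0$, \eqref{fried} shows that Lemma \ref{lem3} applies. Thus $(\Theta^\kappa,\Psi)$ is a limit strategy with cost matrices $\cY$. By Lemma \ref{lem2},
\[
J(t,x;\bu^h)-V(t)[x]\ge\int_t^{t+h}\mu[x]\,ds+o(h)\ge o(h).
\]

(ii) Let $(\Theta^j,\Psi)$ be an equilibrium limit strategy. Its cost matrices satisfy \eqref{cons}.

\step1 We show that $L=0$. Take $\alpha=\Psi^*(t)x$ in Lemma \ref{lem2}. A continuous function whose lower right Dini derivative is everywhere nonnegative is nondecreasing. Hence
\[
s\mapsto V(s)[x]+\int_0^s\big(U^*[x]+2\ip{Lx}v\big)dr
\]
is nondecreasing for all $x,v$. Since $v$ is arbitrary, $L=0$. It also follows that $V+\int_0^\cdot U^*dr$ is nondecreasing.

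\step2 We show that $V$ is Lipschitz. Apply It\^o's formula to $\cV^j[\eta^j,\xi^j]$ along the $j$-th outcome from $(t,x)$. By \eqref{key}, the terms containing $\Theta^j$ cancel. Let $j\to\infty$ and put $\beta=A_\Psi X-\dot B\xi$. For a.e. $r$,
\begin{equation}\label{ito}
\E\big(V[\eta]+S[\xi]\big)(r)=V(t)[x]+\E\int_t^r\big(-\cW[\eta,\xi]+2\ip{V\eta}\beta+V[C_\Psi X]\big)ds .
\end{equation}
In particular $\E S[\xi](r)\le\cC|x|^2$. Subtracting It\^o's formula for $V(r)[\eta(\cdot)]$, we get
\[
(V(r)-V(t))[x]\le\E\int_t^r\Big(-\cW[\eta,\xi]+\cC|V(s)-V(r)|\big(|\eta|^2+|\xi|^2\big)\Big)ds .
\]
By \eqref{cons} and the uniform continuity of $V$, the integrand is at most $\cC(|\eta|^2+S[\xi])$ when $r-t$ is small. Thus $V(r)-V(t)\le\cC(r-t)I$.

Together with Step 1, this shows that $V$ is Lipschitz and $\mu^*=\dot V+U^*\ge0$. We may now subtract It\^o's formula for $V[\eta]$ from \eqref{ito}:
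\begin{equation}\label{id1}
\E S[\xi](r)=-\E\int_t^r\big(\mu[\eta]+2\ip{F\eta}\xi+\Sigma[\xi]\big)ds\quad\text{for a.e. }r .
\end{equation}

\step3 We identify the outcomes. Polarize \eqref{key}, and use it in It\^o's formula for the $\cV^j$-product of $(\eta^j,\xi^j)$ with $(-Be,e)$. The latter vector has $x=0$, so $\Theta^j$ cancels again. In the limit we obtain, in integrated form,
\[
d(S\xi-B^\top V\eta)=\big(B^\top U\eta+B^\top F^\top\xi-F\eta-\Sigma\xi-\dot B^\top V\eta\big)ds-B^\top V\,d\eta .
\]
Adding $d(B^\top V\eta)$ and using \eqref{fried} gives
\begin{equation}\label{weak}
S(r)\xi(r)=\int_t^r\big(\dot S\xi-FX+B^\top\mu X\big)ds
\end{equation}
for a.e. $r$. The same holds at $r=T$ with $\xi_T$, because $\cV^j(T)=\cV(T)$. By \eqref{moll}, for a.e. $r$,
\[
\E S[\xi](r)=\E\int_t^r\big(\dot S[\xi]+2\ip\xi{B^\top\mu X-FX}\big)ds .
\]
Substitute \eqref{fried} for $\dot S$ and compare with \eqref{id1}. The result is $\E\int_t^r\mu[X]\,ds=0$.

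By \eqref{star}, it follows that $\mu X=\mu^*X=0$, $\Psi X=\Psi^*X$ and $FX=F^*X$. So \eqref{weak} says that the outcome is a weak solution for $(S,F^*,\Psi^*)$. Lemma \ref{lem3} applies to this triple by \eqref{fried} and \eqref{cons}. This identifies the outcomes and gives Definition \ref{def2}(b).

\step4 We construct $\nu$. Let $t<T$ be a Lebesgue point of $\mu^*$, and suppose $S(t)v+F^*(t)x=0$. Let $X^v$ be the state from $(t,x)$ under $u=v$, $a=\Psi^*X^v$. Apply \eqref{energy} with $\kappa=0$ to $v-\dot\xi_\rho$, and let $\rho\downarrow0$:
\[
\E\int_t^{t+h}|X-X^v|^2ds\le\cC\,\E\int_t^{t+h}|Sv+F^*X^v|^2ds=o(h).
\]
Hence $\E\int_t^{t+h}|X-x|^2ds=o(h)$. Since $\mu^*X=0$, we get $\mu^*(t)x=0$. Thus $\mu^*$ vanishes on the kernel of $F_0=(I-SS^\dagger)F^*$, and $\nu=(F_0^\dagger)^\top\mu^*F_0^\dagger$ satisfies \eqref{RERE}.
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{s3}

The necessity of $L_T=0$ follows from Theorem \ref{th1}(ii), and its sufficiency will follow from part (i). In this section constants do not depend on $\e$. We omit the superscript $\e$ in the first three steps.

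\step1 We solve the problem with $\e>0$. By \eqref{LMcond} and \eqref{leg}, its equilibria correspond to the solutions of \eqref{lyap} with $\Theta=-L/\e$ and $\Psi=\Psi^*$. This is a differential equation in $\cX$ that is locally Lipschitz where $\wh R>0$. By \eqref{leg}, $\wh R\ge\delta I$ at $T$ and along the maximal solution. Identity \eqref{key} gives
\begin{equation}\label{VL}
-\dot V=U-\e^{-1}L^\top L,\qquad -\dot L=F-\e^{-1}SL .
\end{equation}
By \eqref{star}, $U$ is at most its value for $\Psi=0$. That value is affine in $(p,\Gamma)$ plus a quadratic polynomial in $K$. By \eqref{dom}, therefore, $-\dot V\le\cC(1+|V|)I$. Since $V\ge-\cC I$, Gronwall's lemma bounds $V$.

It follows that $\|P(s;\cdot)\|_{C^2}$, $K$, $\Psi$, $\cV$ and $\cW$ are bounded. The solution is thus global and unique, and \eqref{cons} holds uniformly in $\e$. By \eqref{low} and \eqref{goh}, outcomes satisfy $\|\bu_{t,x}\|^2+\sup_s\E|\eta(s)|^2\le\cC|x|^2$.

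\step2 We show that $L$ is small. Put $\omega=\sqrt{\delta/\e}$. Minimizing $\int_t^T(\delta|e+\xi|^2+\e|\dot\xi|^2)\,ds$ under $\xi(t)=0$, we get from \eqref{low}
\[
S(t)\ge\e\omega\tanh(\omega(T-t))\,I .
\]
So the backward propagator of the equation for $L$, from $r$ to $t\le r$, has norm at most
\[
\frac{\cosh\omega(T-r)}{\cosh\omega(T-t)}\le2\exp(-\omega(r-t)).
\]
Consequently
\begin{equation}\label{Lsmall}
|L(t)|\le2|L_T|\exp(-\omega(T-t))+2\|F\|_\infty\min\{\omega^{-1},T-t\}.
\end{equation}
Let $\gamma(t)$ be the least constant such that $|L(t)^\top e|\le\gamma(t)S(t)[e]^{1/2}$ for all $e$. By \eqref{cons}, $\gamma\le\cC$ on $[0,T]$. Put $T_\e=T$ if $L_T=0$, and $T_\e=T-\e^{1/3}$ otherwise. For small $\e$ the bounds above give
\begin{equation}\label{gam}
|L|\le\cC\e^{1/2},\qquad\gamma\le\cC\e^{1/4}\qquad\text{on }[0,T_\e].
\end{equation}

\step3 We derive an energy identity and a modulus of continuity. Consider the outcome from $(t,x)$ and a process $\phi$ with $\phi(t)=0$, $\dot\phi\in L^2_{\mathbb F}$. Put
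\[
e=\xi-\phi,\qquad z=X-Be=\eta+B\phi,\qquad \cE=\cV[z,e]-V[z]=S[e]+2\ip{Lz}e .
\]
There is no It\^o correction for $\cE$, because $e$ has finite variation and $\cE$ is affine in $z$. Since $\dot e=\Theta X-\dot\phi$, \eqref{key} and \eqref{VL} give
\begin{equation}\label{rel}
d\cE=-\Big(\e|u|^2+\e^{-1}|Lz|^2+\Sigma[e]+2\ip{S\dot\phi+Fz}e+2\ip{Lz}{\dot\phi}\Big)ds+2\ip{L^\top e}{dz}.
\end{equation}
Also $\cE\ge\frac12S[e]-2\gamma^2|z|^2$.

First take $\phi=0$. By \eqref{cons} and Young's inequality,
\[
\E S[\xi](r)+\E\int_t^r\big(|\xi|^2+\e|u|^2\big)ds\le\cC\theta^2|x|^2+\cC\int_t^r\E S[\xi]\,ds,
\qquad\theta:=\sqrt{r-t}+\gamma(r).
\]
Since $\theta\le\cC$, Gronwall's lemma gives $\E S[\xi]\le\cC|x|^2$. The whole right side is therefore at most $\cC\theta^2|x|^2$. By \eqref{goh}, so is $\E|\eta(r)-x|^2$.

Now $P(t;\cdot)[x]$ equals $\E P(r;\cdot)[\eta(r)+B\xi(r)]$ plus the running cost on $[t,r]$. Likewise $K(t)x$ equals $\E(K\eta+\Lambda\xi)(r)$ plus the expected integral of the generator of $\zeta$. The running cost and this integral are controlled by the last estimate. The terms containing $\xi(r)$ are controlled by \eqref{dom} and \eqref{cons}. We conclude that
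\begin{equation}\label{mod}
\|\cY^\e(t)-\cY^\e(r)\|_\cX\le\cC\big(\sqrt{r-t}+\gamma^\e(r)\big),\qquad0\le t\le r\le T .
\end{equation}

\step4 We extract a limit. By the $C^2$ bound, the values of $\cY^\e$ lie in a compact subset of $\cX$. By \eqref{gam}, \eqref{mod} and the Arzel\`a--Ascoli argument, there are a subsequence and a continuous $\cY:[0,T]\to\cX$ such that
\[
\sup_{[0,T_\e]}\|\cY^\e-\cY\|_\cX\to0 .
\]
From now on, symbols without a superscript refer to $\cY$, with $\Psi=\Psi^*$. The limit satisfies $S\ge0$, \eqref{dom} in $C^1$, \eqref{cons} and $L=0$. By \eqref{VL} and \eqref{gam}, $V$ is Lipschitz and $\mu=\dot V+U\ge0$. If $L_T=0$, then $\cY(T)=(G_1,H)$.

\step5 We identify $\cY(T)$ when $L_T\ne0$ and $\pi=I$. In this step $B,\wh B,G_2$ are evaluated at $T$. The functions $\cY^\e(T-\e\tau)$ are bounded, and up to errors $O(\e(1+\tau))$ they solve
\begin{gather*}
\partial_\tau\tilde P=-\tilde PB\tilde L-\tilde L^\top B^\top\tilde P+\tilde L^\top\tilde L,\qquad
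\partial_\tau\tilde K=-\tilde\Lambda\tilde L,\qquad(\tilde P,\tilde K)(0)=(G_1,H),\\
\tilde\Lambda=\tilde KB+\wh B,\qquad\tilde L=B^\top\tilde P(\tau;T)+\tilde\Lambda^\top G_2\tilde K .
\end{gather*}
Hence the solution $\tilde\cY$ of this system is global and bounded, and it is their locally uniform limit. By \eqref{VL}, $\int_0^\infty|\tilde L|^2d\tau<\infty$. Choose $\tau_j\to\infty$ with $\tau_j|\tilde L(\tau_j)|^2\to0$.

Since $\pi=I$, \eqref{low} gives
\[
S^\e(T-\e\tau)[e]\ge\min_w\big(\delta|e+w|^2+\tau^{-1}|w|^2\big)=\frac{|e|^2}{\delta^{-1}+\tau}.
\]
Thus $\limsup_\e\gamma^\e(T-\e\tau_j)\to0$ as $j\to\infty$. Taking $t=T_\e$ and $r=T-\e\tau_j$ in \eqref{mod}, we find $\cY(T)=\lim_j\tilde\cY(\tau_j)$. This does not depend on the subsequence.

Let $\Xi_\tau$ and $\cD_\tau\ge0$ vanish at $\tau=0$ and solve
\[
\partial_\tau\Xi=-(I+\Xi B)\tilde L,\qquad
\partial_\tau\cD=-\cD B\tilde L-\tilde L^\top B^\top\cD+\tilde L^\top\tilde L .
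\]
By uniqueness for linear equations, $\tilde\cY(\tau)$ has the form \eqref{eff} with these matrices. Its value at $x$ is $\cV_T[x,\Xi_\tau x]+\cD_\tau[x]$, where $\cV_T$ is formed from $(G_1,H)$. This value is bounded, and the $S$-block of $\cV_T$ is at least $\delta I$. So $\Xi_\tau$ and $\cD_\tau$ are bounded, and $\cY(T)=(\bar G_1,\bar H)$ has the form \eqref{eff}. Also $\bar L_T=0$, because $L=0$.

It remains to check Assumption \ref{A2} for the new cost $\bar J$. We have
\[
\bar J(t,0;u,a)=J\big(t,0;(\xi,\xi(T)+\Xi X(T),a)\big)+\E\cD[X(T)]
\]
and $\E|\eta(T)|^2\le\cC(\|\xi\|^2+\|a\|^2)$. Hence $\bar J$ dominates a positive multiple of
\[
\|\xi\|^2+\|a\|^2+\E\big(|(I+\Xi B)\xi(T)|^2+\cD[B\xi(T)]\big).
\]
If $(I+\Xi B)e=0$ and $\cD Be=0$, then $\bar G_1Be=0$ and $(\bar HB+\wh B)e=0$. So the last term dominates $c\,\E|\bar\pi\xi(T)|^2$, as required. In the remaining step the singular problem carries the terminal data $\cY(T)$.

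\step6 We prove convergence of the outcomes. By \eqref{fried} and \eqref{cons}, Lemma \ref{lem3} applies to $(S,F,\Psi)$. Let $(\xi,\xi_T,a)$ be the weak solution from $(t,x)$. Use \eqref{rel} with $\phi=\xi_\rho$, and put $w=\eta^\e-\eta_\rho$, so that $z=X_\rho+w$.

Fix $\rho$ and let $\e\downarrow0$. On $[t,T_\e]$ we have $S^\e\dot\phi+F^\e z=\res_\rho+F^\e w+o(1)$ in $L^2_{\mathbb F}$. The expected integrals of the last two terms in \eqref{rel} tend to zero by \eqref{gam}. Uniformly in $r\le T_\e$, we obtain
\begin{align*}
\E S^\e[e](r)+\E\int_t^r\big(|e|^2+\e|u^\e|^2\big)ds&\le\cC\,\E\int_t^r\big(S^\e[e]+|w|^2+|\res_\rho|^2\big)ds+o(1),\\
\E|w(r)|^2&\le\cC\,\E\int_t^r\big(|w|^2+|e|^2\big)ds+o(1).
\end{align*}
The second inequality comes from \eqref{goh}. As in \eqref{energy},
\begin{equation}\label{strong}
\limsup_{\e\downarrow0}\Big\{\sup_{r\le T_\e}\E\big(S^\e[e]+|w|^2\big)(r)+\E\int_t^{T_\e}\big(|e|^2+\e|u^\e|^2\big)ds\Big\}\le\cC\|\res_\rho\|^2 .
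\end{equation}
Letting $\rho\downarrow0$ shows that $\xi^\e-\xi$, $X^\e-X$ and $\sqrt\e\,u^\e$ tend to zero in $L^2_{\mathbb F}(t,T_\e)$.

At time $T_\e$ we have $X^\e=X_\rho+w+Be$. Use \eqref{strong} and the polarized form of \eqref{dom}, letting first $\e\downarrow0$ and then $\rho\downarrow0$. This gives
\[
\E P^\e(T_\e;\cdot)[X^\e(T_\e)]\to\E P(T;\cdot)[\eta(T)+B\xi_T],\qquad
\zeta^\e(T_\e)\to K(T)\eta(T)+\Lambda(T)\xi_T\ \text{ in }L^2 .
\]
Since $Y^\e=K^\e X^\e$ and $Z^\e=K^\e C_{\Psi^\e}X^\e$, we may also pass to the limit in the equation for $\zeta^\e$ and in the running cost. Hence the weak solution has $\zeta(t)=K(t)x$, and its costs without the $G_2$-term are $P(t;\cdot)[x]$.

Thus $(\Theta^\kappa,\Psi)$ is a limit strategy with cost matrices $\cY$. It is an equilibrium by Lemma \ref{lem2}, because $L=0$ and $\mu\ge0$. By Theorem \ref{th1}(ii), $\cY$ solves the reflected equation.\qed

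\section{Proof of Theorem \ref{th3}}\label{s4}

\begin{proof}[Proof of {\rm(ii)}]
On a compact interval where $S>0$, $\Theta^\kappa\to-S^{-1}F$ uniformly. A solution therefore satisfies \eqref{lyap} there with $\Theta=-S^{-1}F$ and $\Psi=\Psi^*$. This equation is locally Lipschitz in $\cX$. So two solutions that agree at $t_0$, with $S(t_0)>0$, agree near $t_0$. This proves the first claim. If $S>0$ on $[0,T]$, the same observation and \eqref{LMcond} give a closed-loop equilibrium.

Conversely, let $\pi=I$ and let $(\Theta,\Psi)$ be a closed-loop equilibrium. Then $L=0$ and $\Psi=\Psi^*$, so \eqref{key} gives $S\Theta+F=0$ and $\dot V+U=0$. For $t<T$ and $e\ne0$, the continuous process $e+\xi$ in \eqref{low} starts at $e$; hence $S(t)>0$. Also $S(T)\ge\delta I$. The cost matrices thus solve the reflected equation with $S>0$ and $\nu=0$.
\end{proof}

\begin{proof}[Proof of {\rm(i)}]
Let two solutions $\cY^{(1)},\cY^{(2)}$ agree on $[t_0,T]$, where $0<t_0\le T$. It suffices to show that they agree on some interval $[t_0-h,t_0]$. By the preceding proof we may assume $S(t_0)=0$. Then \eqref{cons} gives $PB=0$, $\Lambda=0$ and $\Sigma\ge\delta/2$ at $t_0$.

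\step1 We restart the approximation at $t_0$. For either solution, let $\cY^\kappa$ solve \eqref{lyap} on $[0,t_0]$ with the strategy $(\Theta^\kappa,\Psi)$ and terminal value $\cY(t_0)$. We claim that $\cY^\kappa$ is bounded and converges pointwise to $\cY$.

For the outcome from $(t,x)$, $t<t_0$, the continuous process $y=S\xi$ satisfies $|y(s)|\le\cC|s-t_0||\xi(s)|$ a.e. Since $\xi$ is square integrable, $y(t_0)=0$. By Lemma \ref{lem3}, the outcome coincides after $t_0$ with the outcome from $(t_0,\eta(t_0))$. So $\cY(t)$ can be computed on $[t,t_0]$ with terminal data $\cY(t_0)$, and these data do not see $\xi(t_0)$. The claim now follows from the boundedness and convergence of the outcomes.

\step2 We describe $S$. Use the time $\tau=t_0-s\in[0,h]$, and denote $d/d\tau$ by a prime. Put $b=FB$ and $q=\Sigma-2b$, which are scalars. By \eqref{fried}, $S'=q+b^2\nu$ with $S,\nu\ge0$ and $S\nu=0$. Skorokhod's formula gives
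\[
S(\tau)=\max_{0\le r\le\tau}\int_r^\tau q .
\]
Let $\Delta$ now denote the difference between the quantities attached to the two solutions. Put
\[
d=\sup_{[0,h]}\|\Delta\cY\|,\qquad d_\kappa=\sup_{[0,h]}\|\Delta\cY^\kappa\|,\qquad\bar d=d+d_\kappa .
\]
Then $|\Delta F|+|\Delta\Psi|+|\Delta q|\le\cC d$ and $|\Delta S(\tau)|\le\cC\tau d$.

For small $h$ we have
\begin{equation}\label{pos}
jb+S'\ge c>0\quad\text{a.e. on }[0,h],\qquad j=1,2 .
\end{equation}
Indeed, if $q(0)>0$, then $S'=q$, $2b+q=\Sigma$ and $b+q=(\Sigma+q)/2$. If $q(0)\le0$, then $b(0)\ge\delta/4$. In that case $S'=0$ when $q(0)<0$, while $|S'|\le|q|$ is small when $q(0)=0$.

\step3 We bound the singular terms. In this step and the next, $P,K,\Lambda$ belong to $\cY^\kappa$, whereas $S,F,\Psi,b$ belong to $\cY$. Put
\[
\sigma=S+\kappa,\qquad y_1=(PB,\Lambda),\qquad y_2=B^\top PB,\qquad r_j=y_j/\sigma .
\]
The $y_j$ vanish at $\tau=0$, and \eqref{lyap} reads
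\begin{equation}\label{fast}
\begin{gathered}
P'=-\sigma^{-1}(PBF+F^\top B^\top P)+f,\qquad K'=-\sigma^{-1}\Lambda F+g,\\
y_2'=-2br_2+\varphi_2,\qquad y_1'=-br_1-(F^\top r_2,0)+\varphi_1 .
\end{gathered}
\end{equation}
Here $f,g,\varphi_j$ are polynomials in $(P,K,\Psi)$. They are bounded, and their differences are $O(\bar d)$. Functions of the index $t$ are always measured in $C^1$.

We use the following consequence of variation of constants:
\begin{equation}\label{filter}
\sigma w'=-\lambda w+\varphi,\quad w(0)=0,\quad\sigma>0,\quad\lambda\ge c\qquad\Longrightarrow\qquad|w|\le c^{-1}\sup|\varphi| .
\end{equation}
By \eqref{fast},
\begin{equation}\label{ratio}
\sigma r_2'=-(2b+S')r_2+\varphi_2,\qquad\sigma r_1'=-(b+S')r_1-(F^\top r_2,0)+\varphi_1 .
\end{equation}
By \eqref{pos} and \eqref{filter}, $r_j$ and $\sigma r_j'$ are bounded uniformly in $\kappa$. Hence $\cY^\kappa$ and $\cY$ are Lipschitz on $[0,h]$. In view of Assumption \ref{A1} and the $C^2$ bound on $P(s;\cdot)$, so is $F$.

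\step4 We show that $d_\kappa\le\cC(h+\kappa)\bar d$.

Suppose first that $q(0)>0$. Then $\sigma\ge c\tau$ and $|\Delta S'|\le\cC d$, so $|r_j'\Delta S|\le\cC d$ for either solution. Subtract the two copies of \eqref{ratio} and apply \eqref{filter}, first for $j=2$ and then for $j=1$. This gives $|\Delta r_j|\le\cC\bar d$. By \eqref{fast}, $d_\kappa\le\cC h\bar d$.

Suppose next that $q(0)\le0$, so that $b\ge c$. We have $\sigma^{(1)}\Delta r_j=\Delta y_j-r_j^{(2)}\Delta S$ and $\sigma^{(1)}\le\cC(h+\kappa)$. For $j=2$ and then $j=1$, \eqref{fast} and \eqref{filter} yield
\[
\sigma^{(1)}(\Delta y_j)'=-jb^{(1)}\Delta y_j+O((h+\kappa)\bar d),\qquad|\Delta y_j|\le\cC(h+\kappa)\bar d .
\]
For the remaining components use the Lipschitz projection $\Pi=I-BF^{(1)}/b^{(1)}$, and put $y_0=(\Pi^\top P\Pi,K\Pi)$ for both solutions. In $y_0'$, every singular term is a product of $r_1$ and $F\Pi$. Since $F^{(1)}\Pi=0$ and $F^{(2)}\Pi=O(d)$, we get $|\Delta y_0'|\le\cC\bar d$. Finally $I=\Pi+BF^{(1)}/b^{(1)}$, so $\|\Delta\cY^\kappa\|\le\cC\sum_{j=0}^2|\Delta y_j|$. This proves the estimate.

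The constants do not grow as $h$ decreases, and $d\le\liminf_\kappa d_\kappa$ by Step 1. For small $h$ we conclude that $d=0$.
\end{proof}

\begin{proof}[Proof of {\rm(iii)}]
We use Example \ref{ex2} with $k=2$, $T=3$ and backward time $\tau=T-s$. A large number $\ell$ and a small number $h$ will be fixed below. Let $F$ be a smooth convex combination of
\[
F_-=\begin{pmatrix}1&0\\0&8\end{pmatrix},\qquad F_+=\begin{pmatrix}1&-4\\4&1\end{pmatrix},
\]
equal to $F_-$ on $[0,1]$ and to $F_+$ on $[1+h,3]$. Let $q\not\equiv0$ be smooth, with $0\le q\le1/(4\ell^2)$ and $q=0$ on $[0,2]$. Set $\mathsf Q=qI$ and $\mathsf A=F-qI$. Then $Q=F+F^\top-qI\ge I$, so Assumption \ref{A2} holds with $\delta=1$.

With $\Phi=-V^\e$, equation \eqref{VL} becomes
\[
\Phi'=\e^{-1}L^\top L-qI,\qquad L'=F-\e^{-1}SL,\qquad S=\Phi+L+L^\top,\qquad\Phi(0)=L(0)=0 .
\]
By \eqref{Lsmall}, $|L|\le16\sqrt\e$. Below, all implied constants are absolute, and $\e$ is small depending on $\ell,h,q$. Let $\lambda$ be the least eigenvalue of $\Phi$.

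\step1 We eliminate $L$. Put $E=L'$. Then
\[
E'=F'-\e^{-1}(\Phi'+E+E^\top)L-\e^{-1}SE .
\]
While $\lambda\ge\ell\sqrt\e$, the Frobenius norm of $E$ satisfies $\sqrt\e\,|E|'\le-\frac\ell2|E|+\cC_0$. Consider the conditions
\begin{equation}\label{region}
\lambda>\ell\sqrt\e,\qquad|E|<3\cC_0/\ell .
\end{equation}
Under them, $L=\e S^{-1}(F-E)=\e\Phi^{-1}F+O(\e/(\ell\lambda))$, and hence
\begin{equation}\label{red}
\Phi'=\e F^\top\Phi^{-2}F-qI+O\big(\e/(\ell\lambda^2)\big).
\end{equation}
The conditions \eqref{region} persist once they hold. For the second this follows from the differential inequality. For the first, suppose that $\lambda$ reaches $\ell\sqrt\e$ with unit eigenvector $v$. Then $|\Phi^{-1}Fv|\ge\ip{Fv}v/\lambda\ge1/\lambda$, so $\Phi'[v]\ge1/(2\ell^2)-q>0$, which is impossible.

On $[0,1]$ the system is diagonal, and $(\Phi,L)(\tau)=\sqrt\e\,(\Phi^\circ,L^\circ)(\tau/\sqrt\e)$ with $(\Phi^\circ,L^\circ)$ independent of $\e$. Each entry $\Phi^\circ_{ii}$ increases to infinity. Otherwise $L^\circ_{ii}$ would be square integrable with bounded derivative, hence would tend to zero, while its derivative would tend to $(F_-)_{ii}>0$. Therefore \eqref{region} holds on $[\tau_\ell\sqrt\e,3]$ for some $\tau_\ell$ independent of $\e$.

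\step2 We locate $\Phi(1+h)$. On $[\tau_\ell\sqrt\e,1]$, the formula $L=\e S^{-1}(F-E)$ gives entrywise $(\Phi_{ii}^3)'=3\e(F_{ii}^2+O(1/\ell))$. On $[1,1+h]$, $\Phi$ is nondecreasing, so \eqref{red} gives $|\Phi'|\le\cC\e^{1/3}$. Thus
\[
\Phi(1+h)=(3\e)^{1/3}\big(\operatorname{diag}(1,4)+O(1/\ell+h)\big).
\]
Identify $\R^2$ with $\mathbb C$ and write $\Phi w=\phi w+z\bar w$, with $\phi\in\R$ and $z\in\mathbb C$. Then $\lambda=\phi-|z|$. For large $\ell$ and small $h$, at time $1+h$ we have
\[
\vartheta:=|z|/\phi>\tfrac12,\qquad\operatorname{Re}z<0,\qquad\phi=O(\e^{1/3}).
\]

\step3 We show that $z$ spirals outwards. The matrix $F_+$ is multiplication by $1+4i$. Put $\Upsilon=\e\lambda^{-2}(1+\vartheta)^{-2}$. On $[1+h,3]$, \eqref{red} reads
\[
\phi'=\Upsilon\big(17(1+\vartheta^2)+O(1/\ell)\big)-q,\qquad
z'=\Upsilon\big((30+16i)z/\phi+O(1/\ell)\big).
\]
Since $30>17\cdot\frac54$, we have $\vartheta'>0$ whenever $\vartheta=\frac12$. Hence $\frac12<\vartheta<1$ throughout. For large $\ell$ it follows that
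\[
|z|'\ge14\Upsilon,\qquad\phi'\le35\Upsilon-q,\qquad(\arg z)'\ge\tfrac12(\log|z|)' .
\]
Because $\phi(3)>0$, the first two inequalities give $|z(3)|\ge\frac13\int_0^3q\,d\tau>0$ for small $\e$.

Choose $\arg z$ continuously in $\tau$, starting from a fixed branch on the left half-plane at time $1+h$. Then $\arg z(3)$ is continuous in $\e$. By the third inequality and $|z(1+h)|=O(\e^{1/3})$, it tends to infinity as $\e\downarrow0$.

Each direction in $\mathbb C$ is therefore taken by $z(3)$ along some sequence $\e\downarrow0$, while $|z(3)|$ stays bounded and away from zero. So $V^\e(0)=-\Phi(3)$ has a continuum of limit points. By Theorems \ref{th1} and \ref{th2}, each is the value of an equilibrium limit strategy.
\end{proof}

\end{document}
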